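\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\TT}{\mathbb{R}^d/\mathbb{R}\mathbf{1}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\dtr}{d_{\rm tr}}

\title{Pl\"ucker Coordinates of the Best-fit Stiefel Tropical Linear Space\\
by a Single Substitution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Miura and Yoshida identified the best-fit Stiefel tropical line to a mixture of two
Gaussian distributions with vanishing variances. Their theorem states that exactly one
such line contains two given points in general position, and that its Pl\"ucker
coordinates are the tropical $2\times2$ minors of the points. We prove this from the
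definition by substituting one inequality into another. The proof enumerates no
configurations and quotes no result. It also tolerates errors, and so gives a rate at
which the best-fit Pl\"ucker coordinates converge as the variances go to zero. Iterating
the substitution extends both conclusions to mixtures of more than two Gaussians.
\end{abstract}

\section{Introduction}

Principal component analysis (PCA) summarizes a sample by a nearby linear space of small
dimension. Yoshida {\it et al}.~\cite{YZZ} carried this idea to the tropical projective
torus $\TT$, where the fitted object is either (i) a tropical polytope or (ii) a Stiefel
tropical linear space. Polytopes have been used to analyze phylogenetic trees \cite{PYZ}.
Stiefel tropical linear spaces, whose geometry was developed by Fink and Rinc\'on
\cite{FR}, were fitted to Gaussian data by Miura and Yoshida \cite{MY}.

For one Gaussian, the residual tends to zero with the variance on every space through the
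center, so this property does not single out a space. For two Gaussians it does: two
centers in general position lie on exactly one Stiefel tropical line, and its Pl\"ucker
coordinates are tropical determinants \cite[Theorem~17]{MY}. This is the characterization
announced in the title and abstract of \cite{MY}, and we call it the main theorem.

Several proofs are available. Miura and Yoshida divide the case $d=3$ into nine
configurations, merge the answers into one formula, and then check that the formulas for
different triples of coordinates are compatible. They also indicate two shortcuts. One
quotes the uniqueness of the intersection of two generic tropical lines in the plane,
which is the case $d=3$ in dual form. The other quotes the structure of tropical segments
and their extensions from \cite{Joswig}. Alternatively, one can apply to each triple the
tropical Cramer theorem of Richter-Gebert {\it et al}.~\cite[Theorem~5.3]{RST}, by which
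$d-1$ points in general position lie on a unique tropical hyperplane. That theorem then
carries the difficulty. It has been proved with the linkage trees of \cite{SZ} (see
\cite{RST,Johnson}), and by Akian {\it et al}.~\cite{AGG09,AGG14}, following Plus
\cite{Plus}, by elimination in an extension of the tropical semiring.

The last approach is the closest to ours, and the idea of eliminating an unknown belongs
to it. There a tie for a maximum is encoded by a ``balance'' relation. This relation is not
transitive, so rules for substitution must be established first. We use instead the
standard description of a tie by ordinary inequalities (see, for example, \cite{AGG12}),
which can be substituted into one another freely.

Sections~\ref{sec:basics} and~\ref{sec:fit} contain the definitions, and
Section~\ref{sec:one} recalls the residual bound for one Gaussian. The main theorem is
proved in Section~\ref{sec:det}, using only Section~\ref{sec:basics}.
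Section~\ref{sec:prob} treats noisy samples, and Section~\ref{sec:many} treats more than
two Gaussians.

\subsection{Contribution}

The contribution is the proof of Theorem~\ref{th:main}, the main theorem. One substitution
shows that the difference between the unknown Pl\"ucker coordinate and the tropical minor
cannot decrease when an index is changed. The difference is therefore constant. The
argument applies to every $d\ge3$, allows coordinates equal to $-\infty$, and gives
uniqueness among all tropical lines, Stiefel or not. As by-products we obtain a
quantitative form of the passage to zero variance (Theorem~\ref{th:sample}), a step
treated informally in \cite{MY}, and a version in any dimension (Theorem~\ref{th:many}).

\section{Basics of Stiefel Tropical Linear Spaces}\label{sec:basics}

We use the max-plus convention. Let $[d]=\{1,\dots,d\}$ and $2\le m<d$. Points of $\TT$
are represented by vectors in $\RR^d$.

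\begin{definition}[Tropical Linear Space]\label{def:L}
Let $P$ be a map from the $m$-subsets of $[d]$ to $\RR\cup\{-\infty\}$ that is not
identically $-\infty$. A point $x$ belongs to $L_P$ if, for every $(m+1)$-subset $\tau$ of
$[d]$, at least two indices attain
\[
\max_{i\in\tau}\,\{P(\tau\setminus i)+x_i\}.
\]
When $P$ satisfies the tropical Pl\"ucker relations, $L_P$ is called a \emph{tropical
linear space} of dimension $m-1$ (a \emph{line} if $m=2$), with \emph{Pl\"ucker
coordinates} $P$.
\end{definition}

We never use the Pl\"ucker relations, so below $P$ is any map as in
Definition~\ref{def:L}. Adding a real constant to $P$ does not change $L_P$.

\begin{definition}[Stiefel Tropical Linear Space]
Let $A$ be an $m\times d$ matrix over $\RR\cup\{-\infty\}$. A \emph{matching} on an
$m$-subset $\omega\subset[d]$ is a bijection $\rho:\omega\to[m]$, and its \emph{weight} is
$\sum_{i\in\omega}A_{\rho(i),i}$. The largest weight, $p_A(\omega)$, is the \emph{tropical
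determinant} of the columns in $\omega$. If $p_A\not\equiv-\infty$, then $L(A):=L_{p_A}$
is the \emph{Stiefel tropical linear space} of $A$.
\end{definition}

\begin{remark}
A maximum is attained at least twice exactly when no term exceeds all the others. Thus for
$m=2$, writing $P_{ij}=P_{ji}=P(\{i,j\})$, the condition $x\in L_P$ reads
\begin{equation}\label{eq:line}
P_{jk}+x_i\le\max\{P_{ik}+x_j,\;P_{ij}+x_k\}\qquad\text{for all distinct }i,j,k.
\end{equation}
\end{remark}

\section{Best-fit Stiefel Tropical Linear Space}\label{sec:fit}

\begin{definition}[Tropical Metric]
For real vectors $x,y$ with the same index set, let
\[
\dtr(x,y)=\max_i(x_i-y_i)-\min_i(x_i-y_i).
\]
This applies both to points and to finite vectors of Pl\"ucker coordinates. The
\emph{residual} $\dtr(x,L)$ is the infimum of $\dtr(x,y)$ over the points $y\in L$ with
finite coordinates.
\end{definition}

The projection used in \cite{YZZ,MY} returns a nearest point of $L$, so $\dtr(x,L)$ is the
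distance from $x$ to its projection.

\begin{definition}[Best-fit Stiefel Tropical Linear Space]
Given $X_1,\dots,X_n\in\TT$, put $F(L)=\sum_{t=1}^n\dtr(X_t,L)$. A Stiefel tropical linear
space is \emph{best-fit} if it minimizes $F$ among those of its dimension.
\end{definition}

\begin{remark}
A point near $L_P$ nearly satisfies its inequalities. If $\dtr(x,L_P)$ is finite, then for
every $(m+1)$-subset $\tau$ and every $i\in\tau$,
\begin{equation}\label{eq:slack}
P(\tau\setminus i)+x_i\le\max_{j\in\tau\setminus i}\{P(\tau\setminus j)+x_j\}+\dtr(x,L_P).
\end{equation}
Indeed, each $y\in L_P$ satisfies this without the last term, and
$x_i-x_j\le y_i-y_j+\dtr(x,y)$. Now take the infimum over $y$.
\end{remark}

\section{One Gaussian fitted by tropical linear spaces over $\TT$}\label{sec:one}

We include the residual bound for completeness. The argument is that of
\cite[Theorem~15]{MY}, together with the usual estimate for a Gaussian maximum.

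\begin{lemma}\label{lm:gauss}
Let $\epsilon_1,\dots,\epsilon_d$ be centered Gaussian variables, possibly dependent, with
variances at most $\sigma^2$, where $\sigma>0$. If $\mu\in\TT$ lies on $L_P$, then
\[
\EE[\dtr(\mu+\epsilon,L_P)]\le\EE[\dtr(\epsilon,0)]\le2\sigma\sqrt{2\log d}.
\]
\end{lemma}

\begin{proof}
The first inequality holds because $\mu\in L_P$. For $\lambda>0$, Jensen's inequality gives
\[
\exp\bigl(\lambda\,\EE[\max_i\epsilon_i]\bigr)\le\sum_i\EE[\exp(\lambda\epsilon_i)]
\le d\exp(\lambda^2\sigma^2/2).
\]
With $\lambda=\sqrt{2\log d}/\sigma$ we get $\EE[\max_i\epsilon_i]\le\sigma\sqrt{2\log d}$.
Add the same bound for $-\epsilon$.
\end{proof}

\begin{remark}
The lemma also gives the bounds on expected residuals in \cite[Theorems~10 and~12--14]{MY}.
The spaces there have $P(\omega)=\sum_{i\in\omega}\mu_i$, so they contain the center $\mu$.
In the correlated models the variances are at most $2\sigma^2$, which gives the factor
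$2\sqrt2$ where \cite{MY} has $3$.
\end{remark}

\section{Mixture of two Gaussians fitted by a tropical line over $\TT$}

Let $A$ be the $2\times d$ matrix whose rows are the centers $\mu,\nu\in\TT$, and write
$D=p_A$, that is,
\[
D_{ij}=\max\{\mu_i+\nu_j,\;\mu_j+\nu_i\}.
\]
The centers are in \emph{general position} if $\mu_i-\nu_i\ne\mu_j-\nu_j$ for all $i\ne j$.
Equivalently, the two terms of each $D_{ij}$ are different.

\subsection{Deterministic setting: the line through two given points}\label{sec:det}

\begin{theorem}[{Main theorem, \cite[Theorem~17]{MY}}]\label{th:main}
Let $\mu,\nu\in\TT$ be in general position and let $m=2$. Then $L_P$ contains $\mu$ and
$\nu$ if and only if $P-D$ is a real constant. In particular, $L(A)$ is the unique Stiefel
tropical line through $\mu$ and $\nu$.
\end{theorem}

\begin{proof}
The point $\mu$ satisfies \eqref{eq:line} for $D$, because
\[
D_{jk}+\mu_i=\max\{(\mu_i+\nu_k)+\mu_j,\;(\mu_i+\nu_j)+\mu_k\}
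\le\max\{D_{ik}+\mu_j,\;D_{ij}+\mu_k\}.
\]
So does $\nu$, since $D$ is symmetric in the two points.

Conversely, let $\mu,\nu\in L_P$ and fix distinct $i,j,k$. By general position we can name
the two points so that $D_{ik}=\mu_i+\nu_k>\mu_k+\nu_i$. Apply \eqref{eq:line} to $\mu$,
and then substitute the bound $P_{ij}+\nu_k\le\max\{P_{ik}+\nu_j,\,P_{jk}+\nu_i\}$ that
\eqref{eq:line} gives for $\nu$:
\begin{equation}\label{eq:key}
\begin{aligned}
P_{jk}+D_{ik}&\le\max\{P_{ik}+\mu_j+\nu_k,\;P_{ij}+\mu_k+\nu_k\}\\
&\le\max\{P_{ik}+D_{jk},\;P_{jk}+\mu_k+\nu_i\}.
\end{aligned}
\end{equation}
The last term is either $-\infty$ or strictly smaller than the left-hand side, so it can be
dropped. Hence
\[
P_{jk}-D_{jk}\le P_{ik}-D_{ik}\qquad\text{for all distinct }i,j,k.
\]
Any pair can be turned into any other by changing one index at a time, so $P-D$ is
constant. The constant is real because $P\not\equiv-\infty$.
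\end{proof}

\begin{remark}
The nine configurations in \cite[Lemma~16]{MY} record which two terms tie at $\mu$ and
which two tie at $\nu$. Inequality \eqref{eq:line} holds whichever terms tie, so this
information is never needed. There is also no compatibility to check between triples,
since each is compared with the same vector $D$.
\end{remark}

\subsection{Probabilistic setting: convergence of the best-fit line}\label{sec:prob}

Let $\mu,\nu$ be in general position, and put
$\gamma=\min_{i\ne j}\lvert(\mu_i-\nu_i)-(\mu_j-\nu_j)\rvert>0$.

\begin{lemma}\label{lm:stable}
If $e:=\dtr(\mu,L_P)+\dtr(\nu,L_P)<\gamma$, then $P$ is finite and $\dtr(P,D)\le2e$.
\end{lemma}

\begin{proof}
Use \eqref{eq:slack} in place of \eqref{eq:line}. Since $\mu_k+\nu_i\le D_{ik}-\gamma$,
the computation \eqref{eq:key} gives
\[
P_{jk}+D_{ik}\le e+\max\{P_{ik}+D_{jk},\;P_{jk}+D_{ik}-\gamma\}.
\]
As $e<\gamma$, the last term can again be dropped, and so
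$P_{jk}-D_{jk}\le P_{ik}-D_{ik}+e$. Any pair is reached from any other by at most two
changes of an index, and some coordinate of $P$ is finite. Both claims follow.
\end{proof}

\begin{example}
The hypothesis $e<\gamma$ cannot be relaxed to $e\le\gamma$. Take $\mu=(0,1,2)$ and
$\nu=(0,0,0)$, so that $\gamma=1$. For $(P_{12},P_{13},P_{23})=(-\infty,0,0)$ we have
$L_P=\{x:x_1=x_2\}$ and $e=1$, but $P$ is not finite.
\end{example}

In the next statement the component of each observation is fixed, which amounts to
conditioning on the labels of the mixture. The fit does not use these labels.

\begin{theorem}\label{th:sample}
Let $X_t=c_t+\epsilon^{(t)}$ for $t=1,\dots,n$, where $c_t\in\{\mu,\nu\}$, each center
occurs at least $n_0\ge1$ times, and each $\epsilon^{(t)}$ is as in Lemma~\ref{lm:gauss}.
Then $\EE[\dtr(X_t,L(A))]\le2\sigma\sqrt{2\log d}$. Moreover, for $0<\eta\le\gamma$, with
probability at least
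\[
1-\frac{4n\sigma\sqrt{2\log d}}{n_0\,\eta},
\]
every $P$ with $F(L_P)\le F(L(A))$ is finite and satisfies $\dtr(P,D)<2\eta$. In
particular, this holds for every best-fit Stiefel tropical line.
\end{theorem}

\begin{proof}
The first claim, which contains \cite[Theorem~22]{MY}, follows from Lemma~\ref{lm:gauss}
because $c_t\in L(A)$. For the same reason $F(L(A))\le S:=\sum_t\dtr(\epsilon^{(t)},0)$.
If $F(L_P)\le F(L(A))$ and $e$ is as in Lemma~\ref{lm:stable}, the triangle inequality gives
\[
n_0\,e\le\sum_t\dtr(c_t,L_P)\le S+F(L_P)\le2S.
\]
By Lemma~\ref{lm:gauss} and Markov's inequality, $2S<n_0\eta$ with at least the stated
probability. On this event $e<\eta\le\gamma$, and Lemma~\ref{lm:stable} applies.
\end{proof}

\section{Mixture of three or more Gaussians fitted by a tropical linear space over $\TT$}
\label{sec:many}

Now let the centers $\mu^{(1)},\dots,\mu^{(m)}$ be the rows of $A\in\RR^{m\times d}$. They
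are in \emph{general position} if every $m$-subset of columns has a unique matching of
largest weight. Let $\gamma>0$ be the smallest gap, over these subsets, between the weights
of the best and the second-best matching. For $m=2$ these are the earlier notions.

The exact case $e=0$ of the next theorem also follows from the tropical Cramer theorem
\cite{RST}. The proof repeats the substitution along a path. Paths relative to an optimal
matching are a known tool for computing tropical Cramer determinants \cite{AGG14,ABGJ}.

\begin{theorem}\label{th:many}
Let the rows of $A$ be in general position. They lie on $L(A)$. If
$e:=\sum_{r=1}^m\dtr(\mu^{(r)},L_P)<\gamma$, then $P$ is finite and $\dtr(P,p_A)\le me$.
In particular, $L(A)$ is the only tropical linear space of dimension $m-1$ containing the
rows of $A$.
\end{theorem}

\begin{proof}
Fix an $(m+1)$-subset $\tau$. For $i\in\tau$ put $u_i=P(\tau\setminus i)$ and
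$v_i=p_A(\tau\setminus i)$. Then $\max_{i\in\tau}\{v_i+A_{r,i}\}$ is the tropical
determinant of the columns in $\tau$ after a second copy of row $r$ is appended. An optimal
matching gives the two copies different columns, and exchanging the copies preserves its
weight. Both columns thus attain the maximum, so $\mu^{(r)}\in L(A)$.

For the second claim it suffices to prove
\begin{equation}\label{eq:exchange}
u_j-v_j\le u_k-v_k+e\qquad\text{for all distinct }j,k\in\tau,
\end{equation}
since any $m$-subset is reached from any other by at most $m$ exchanges and
$P\not\equiv-\infty$. We may assume that $u_j$ is finite. Let $\rho$ be the optimal
matching on $\tau\setminus k$. For each $i\in\tau\setminus k$, inequality \eqref{eq:slack}
for row $\rho(i)$ provides $f(i)\in\tau\setminus i$ with
\begin{equation}\label{eq:step}
u_i+A_{\rho(i),i}\le u_{f(i)}+A_{\rho(i),f(i)}+\dtr(\mu^{(\rho(i))},L_P).
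\end{equation}
Follow the walk $j,f(j),f(f(j)),\dots$, stopping if it reaches $k$. By \eqref{eq:step},
$u$ is finite along the walk.

Suppose the walk enters a cycle. For each $i$ on the cycle, move row $\rho(i)$ from column
$i$ to column $f(i)$. This gives a different matching on $\tau\setminus k$. Summing
\eqref{eq:step} around the cycle shows that its weight is at least $v_k-e>v_k-\gamma$,
contrary to the definition of $\gamma$.

So the walk is a path from $j$ to $k$ without repetitions. The same moves along this path
give a matching on $\tau\setminus j$, and summing \eqref{eq:step} shows that its weight is
at least $v_k+u_j-u_k-e$. This weight is at most $v_j$, which proves \eqref{eq:exchange}.
\end{proof}

\begin{remark}
With Theorem~\ref{th:many} in place of Lemma~\ref{lm:stable}, the proof of
Theorem~\ref{th:sample} applies unchanged to a mixture of $m$ Gaussians fitted in dimension
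$m-1$. The conclusion becomes $\dtr(P,p_A)<m\eta$.
\end{remark}

\section{Discussion}

The uniqueness theorem of Miura and Yoshida reduces to the substitution \eqref{eq:key}.
General position enters once, to discard one term of a maximum. The margin by which that
term loses is the amount of error the argument tolerates, which is why the same computation
handles both exact centers and noisy samples.

We have not optimized the constants in the bounds on Pl\"ucker coordinates. The conjectures
of \cite{MY} on the optimal position of a space relative to a single Gaussian, and the
fitting of tropical polynomials, are separate questions and are not addressed here.

\end{document}
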